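# VARIANCE REDUCTION CAN MAKE A COEFFICIENT OF AN ESTIMATED TREATMENT REGIME LESS PRECISE WHEN THERE ARE MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear treatment regime is often chosen by maximizing an estimated value function, whose variance is lowered by baseline adjustment or by unlabeled data. We ask whether this gain passes to the estimated coefficients. Our results concern their cube root limit law, as the sample size grows with the number $p$ of coefficients fixed. The mean of the limiting regret never increases, but for large $p$ the variance of a coefficient can. We construct randomized trials with binary covariates of prevalence $k/p$. In them, adjusting for the true baseline, or imputing the true treatment effect on unlabeled records, lowers the covariance kernel of the value estimator. If $1\le k\le p^{1/2}$ and the noise variance outside one subgroup is divided by at least $k$, the limiting variance of one coefficient is multiplied by a factor of exact order $k^{1/3}$. This factor reaches the order $p^{1/6}$. For general bounded designs, the largest variance of a standardized contrast can grow by at most a constant times $p^{1/3}$. The main tool is a sandwich inequality for cube root limits whose constant does not depend on the dimension.

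**Key words and phrases:** Cube root asymptotics, Efficiency, Optimal treatment regime, Semi-supervised inference.

## 1. Introduction

An individualized treatment regime (ITR) assigns treatment according to a patient's characteristics. Linear regimes are popular because their coefficients show which characteristics drive the decision. Direct-search methods estimate these coefficients by maximizing an estimate of the mean outcome, called the value function (Zhang et al., 2012; Kitagawa and Tetenov, 2018). The criterion is discontinuous, so its maximizer converges at the cube root rate. The limit is the location of the maximum of a Gaussian process with quadratic drift (Kim and Pollard, 1990; Wang et al., 2018).

Much effort goes into lowering the variance of the criterion. Augmentation subtracts a prediction of the outcome (Robins et al., 1994). Semi-supervised (SS) methods average a prediction over records whose outcomes are missing (Chakrabortty and Cai, 2018; Angelopoulos et al., 2023), and they have been adapted to ITRs by Gunn et al. (2024), Li et al. (2025) and Peng et al. (2026). For a regular M-estimator, the sandwich formula shows that a less variable criterion gives a smaller asymptotic covariance matrix.

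Li et al. (2025) draw the same conclusion for cube root estimators. They order the covariance kernels of three Gaussian processes and deduce the order of the covariance matrices of the maximizers. The kernels they report are multiples of one another, and in that case the deduction follows from scaling. It also holds for a single threshold, where the limit is a multiple of Chernoff's distribution (see Crippa, 2024). In general, however, adjustment and imputation help some patients more than others, and the kernel changes shape. It then involves an infinite-dimensional nuisance parameter, and the limit law is usually handled by resampling (Cattaneo et al., 2020). This raises a question that we have not seen posed: *does a smaller covariance kernel always give more precise coefficients?*

We show that it does not when the number $p$ of coefficients is large. A smaller kernel never raises the mean of the limiting regret. It can nevertheless multiply the limiting variance of a coefficient by a factor of order $p^{1/6}$, even when every nuisance function is known. Meng and Xie (2014) explain how regular estimators can deteriorate when extra information is used inefficiently. The effect here has a different source, since the variance comparison favors the new criterion for every linear contrast of estimated values.

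Section 2 introduces the estimators and their limit law. Section 3 gives general results on the regret and the covariance matrix. Section 4 constructs the trials and bounds the possible inflation, and Section 5 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2. Methodology

### 2.1 Notations and data representation

Let $Y$ be an outcome, $A\in\{0,1\}$ a randomized treatment, and $X$ the covariates. The propensity score $\pi(X)=P(A=1\mid X)$ is known. We observe $n$ independent copies of $(X,A,Y)$ and $N\ge0$ further independent copies of $X$.

The covariates include a continuous scalar $U$ and a bounded vector $W\in\mathbb R^p$, which may contain an intercept. We fix the scale of a regime through the coefficient of $U$ and write
$$d_\beta(X)=I(U+\beta'W\ge0).$$
Let $D(X)=E(Y\mid X,A=1)-E(Y\mid X,A=0)$. The target $\beta_0$ maximizes $\Delta(\beta)=E\{D(X)d_\beta(X)\}$, and the regret of $\beta$ is $\Delta(\beta_0)-\Delta(\beta)$.

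We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.2 Supervised and semi-supervised estimation

For a baseline function $\nu$, the score
$$\Gamma=\frac{\{Y-\nu(X)\}\{A-\pi(X)\}}{\pi(X)\{1-\pi(X)\}}$$
satisfies $E(\Gamma\mid X)=D(X)$. The supervised criterion of Li et al. (2025) is
$$\hat\Delta_{\rm sup}(\beta)=\frac1n\sum_{i=1}^n\Gamma_i\,d_\beta(X_i).$$

To separate our question from errors of imputation, we consider the SS criterion that imputes the true $D$:
$$\hat\Delta_{\rm ss}(\beta)=\frac1n\sum_{i=1}^n\{\Gamma_i-D(X_i)\}d_\beta(X_i)+\frac1{n+N}\sum_{j=1}^{n+N}D(X_j)d_\beta(X_j).$$
It is unbiased and equals $\hat\Delta_{\rm sup}$ when $N=0$. Its two sums are uncorrelated, so
$$n\operatorname{Cov}\{\hat\Delta_{\rm ss}(\beta),\hat\Delta_{\rm ss}(\gamma)\}=E\{\operatorname{Var}(\Gamma\mid X)d_\beta d_\gamma\}+\frac n{n+N}\operatorname{Cov}(Dd_\beta,Dd_\gamma).$$
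Thus unlabeled records never raise the variance of any linear combination of estimated values.

### 2.3 The cube root limit

Let $H$ be positive definite. Throughout, $\mu$ and $\tilde\mu$ are finite measures on $\mathbb R^p$ whose supports are bounded and span $\mathbb R^p$. Put
$$L_\mu(t)=\int|w't|\,\mu(dw).$$
Let $G$ be the continuous centered Gaussian process with covariance kernel $\{L_\mu(s)+L_\mu(t)-L_\mu(s-t)\}/2$. Equivalently, $G(0)=0$ and $E\{G(s)-G(t)\}^2=L_\mu(s-t)$. Define
$$T(\mu)=\arg\max_t\{G(t)-t'Ht/2\},\qquad \Sigma(\mu)=E\{T(\mu)T(\mu)'\},$$
and let $M(\mu)$ be the maximum. The maximizer is almost surely unique, has mean zero, and has moments of all orders. We omit $\mu$ when it is clear.

This is the form of the limit of $n^{1/3}(\hat\beta-\beta_0)$ under the conditions of Kim and Pollard (1990). The matrix $-H$ is the Hessian of $\Delta$ at $\beta_0$, so it is common to all unbiased criteria. The measure $\mu$ weights the covariates on the decision boundary by the local noise variance of the criterion. The regret, multiplied by $n^{2/3}$, converges in law to $T'HT/2$, whose mean is $\operatorname{tr}(H\Sigma)/2$.

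Lowering the noise variance replaces $\mu$ by a measure $\tilde\mu\le\mu$. The difference of the two kernels is then positive semidefinite. Our question is whether this implies $\Sigma(\tilde\mu)\preceq\Sigma(\mu)$.

**Remark 1.** Scaling gives $\Sigma(a\mu)=a^{2/3}\Sigma(\mu)$ for $a>0$. This covers the proportional kernels reported by Li et al. (2025). Our counterexamples do not concern their single-index imputation.

## 3. Asymptotic Properties

We begin with the regret, for which the usual intuition is correct.

**Theorem 1.** *Let $a>0$.*

*(a) $\operatorname{tr}(H\Sigma)=\tfrac23EM$.*

*(b) If $L_{\tilde\mu}\le aL_\mu$, then $\operatorname{tr}\{H\Sigma(\tilde\mu)\}\le a^{2/3}\operatorname{tr}\{H\Sigma(\mu)\}$.*

*(c) If $L_\mu(t)\le a(t'Ht)^{1/2}$ for all $t$, then $\operatorname{tr}(H\Sigma)\le C(ap)^{2/3}$.*

This theorem combines familiar ingredients. For $p=1$, part (a) is known; see Groeneboom (2011), Janson (2013) and Pimentel (2014). Part (b) then follows from the Sudakov–Fernique inequality. Part (c) is the limiting counterpart of the $(p/n)^{1/3}$ rate for maximum score estimation studied by Mukherjee et al. (2021).

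The next result controls individual contrasts.

**Theorem 2.** *Let $\kappa=3/(5\sqrt5)$.*

*(a) The matrix $\Sigma$ is positive definite, and*
$$\Sigma\ \succeq\ \kappa\,H^{-1}\left\{\int_{w\ne0}\frac{ww'}{(w'\Sigma w)^{1/2}}\,\mu(dw)\right\}H^{-1}.\tag{3.1}$$

*(b) For every $x\in\mathbb R^p$,*
$$x'\Sigma x\le C\{(x'H^{-1}x)\,L_\mu(H^{-1}x)\}^{2/3}.$$

The right side of (3.1) has the form of the sandwich covariance of a kernel-smoothed estimator. The role of the bandwidth at $w$ is played by $(w'\Sigma w)^{1/2}$, the standard deviation of that patient's estimated index. This quantity is in the denominator. Hence making the other coefficients more accurate can raise the lower bound for a given coefficient.

## 4. Variance Inflation

### 4.1 Two randomized trials

Fix integers $p\ge2$ and $m\ge1$ and a number $k\in[1,p/2]$, and put $\varepsilon=k/p$. Let $B_1,\ldots,B_{p-1}$ be Bernoulli$(\varepsilon)$ indicators. One may think of diagnosis codes, of which a patient has about $k$. Standardize them and add an intercept:
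$$W_j=\frac{B_j-\varepsilon}{\{\varepsilon(1-\varepsilon)\}^{1/2}}\quad(j<p),\qquad W_p=1.$$

Let $U$ be uniform on $[-1/2,1/2]$, let $A$ be Bernoulli$(1/2)$, and let $\zeta$ and $\eta$ be uniform on $\{-1,1\}$. These variables and the $B_j$ are mutually independent. The covariates are $X=(U,W,\zeta)$, and $\eta$ is unobserved noise. Define
$$q_m(W)=B_1+(1-B_1)/m.$$

**Trial I (baseline adjustment).** Let
$$Y=AU+\tfrac12\{1-q_m(W)\}^{1/2}\zeta+\tfrac12q_m(W)^{1/2}\eta.$$
Here $D(X)=U$, so the best linear regime is optimal among all regimes. Let $\hat\beta$ maximize $\hat\Delta_{\rm sup}$ with $\nu=0$. Let $\tilde\beta$ maximize it with the true baseline $\nu(X)=E(Y\mid X,A=0)$.

**Trial II (unlabeled data).** Let
$$Y=(A-\tfrac12)\{U+(1-B_1)\zeta\}+\tfrac12B_1\eta.$$
Here $\zeta$ is an effect modifier that the regime does not use. Take $\nu=0$ and $N=(m-1)n$. Let $\hat\beta$ maximize $\hat\Delta_{\rm sup}$, and let $\tilde\beta$ maximize $\hat\Delta_{\rm ss}$.

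In both trials $\beta_0=0$ and $H=I_p$. Any other $\beta_0$ is obtained by shifting $U$ by a linear function of $W$. For a function $0<q\le1$, let $qP_W$ be the law of $W$ weighted by $q$. Let $v(q)$ be the variance of the first coordinate of $T(qP_W)$.

**Theorem 3.** *In either trial, with $p$, $k$ and $m$ fixed and any measurable choice of maximizers, the following statements hold as $n\to\infty$.*

*(a) $n^{1/3}\hat\beta\xrightarrow{d}T(P_W)$ and $n^{1/3}\tilde\beta\xrightarrow{d}T(q_mP_W)$.*

*(b) The limiting variances of the first coefficient satisfy*
$$\frac{v(q_m)}{v(1)}\ge c\min\{k,\ p/k,\ m\}^{1/3},\qquad \sup_{0<q\le1}\frac{v(q)}{v(1)}\le Ck^{1/3}.$$

*(c) The means of the limiting regrets satisfy*
$$\frac{\operatorname{tr}\Sigma(q_mP_W)}{\operatorname{tr}\Sigma(P_W)}\le C\left(\frac1m+\frac kp\right)^{2/3}.$$

*(d) The errors in the first coefficient satisfy*
$$\limsup_{n\to\infty}P(|\tilde\beta_1|\le|\hat\beta_1|)\le C\left\{\left(\frac km+\frac{k^2}p\right)^{2/3}+k^{-1/3}\right\}^{1/5}.$$

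Since $q_mP_W\le P_W$, part (b) answers our question in the negative for all sufficiently large $p$. When $k\le\min\{p^{1/2},m\}$, the inflation has exact order $k^{1/3}$, and no other variance reduction in this design gives a larger order. With $k$ and $m$ of order $p^{1/2}$, the mean regret is divided by at least $cp^{1/3}$, while the variance of the first coefficient is multiplied by at least $cp^{1/6}$.

In Trial II we have $m=1+N/n$. The lower bound therefore grows like the cube root of the total number of records, until $m$ reaches $\min\{k,p/k\}$.

Part (d) shows that the inflation is not caused by rare large errors. If $k$ is large, but small relative to $m$ and $p^{1/2}$, the estimator without variance reduction is closer to the true coefficient with probability near one.

**Remark 2.** The following interpretation is not used in the proofs. Patients with $B_1=1$ differ in their other codes, so errors in the other coefficients move their indices by different amounts. This smooths the criterion in the direction of $\beta_1$. Variance reduction outside the subgroup makes the other coefficients accurate and removes the smoothing, while the noise inside the subgroup remains.

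### 4.2 The largest possible inflation

We now allow an arbitrary design. The change of variable $t\mapsto H^{1/2}t$ standardizes the curvature, so we take $H=I_p$.

**Theorem 4.** *Let $H=I_p$.*

*(a) Suppose that $L_{\tilde\mu}\le L_\mu$, as holds when $\tilde\mu\le\mu$. Then, for every unit vector $e$,*
$$e'\Sigma(\tilde\mu)e\le C\left[e'\Sigma(\mu)e\;\operatorname{tr}\{\Sigma(\mu)^2\}\right]^{1/3}.$$
*In particular, $\|\Sigma(\tilde\mu)\|\le Cp^{1/3}\|\Sigma(\mu)\|$.*

*(b) For every $p$, some pair with $L_{\tilde\mu}\le L_\mu$ has $\|\Sigma(\tilde\mu)\|\ge cp^{1/3}\|\Sigma(\mu)\|$.*

*(c) For every $p$, some pair with $\tilde\mu\le\mu$ has $\|\Sigma(\tilde\mu)\|\ge cp^{1/6}\|\Sigma(\mu)\|$.*

The condition $L_{\tilde\mu}\le L_\mu$ says that no estimated difference between two nearby regimes becomes more variable. Under this condition the exponent $1/3$ is sharp. Under the stronger condition $\tilde\mu\le\mu$, we have shown only that the worst exponent lies between $1/6$ and $1/3$.

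## 5. Conclusion

Under cube root asymptotics, an efficiency claim depends on the loss. A smaller covariance kernel guarantees that the mean limiting regret does not increase. When there are many covariates, it gives no such guarantee for an individual coefficient, even up to a constant factor. A claim of smaller standard errors therefore needs further structure, such as proportional kernels.

Two questions remain open. First, we have not optimized the constants, and we do not know the smallest dimension in which a reversal occurs. None occurs for $p=1$. Second, the gap between the exponents in Theorem 4(a) and (c) is unresolved for general designs.

## Supplementary Material

### S1. Preliminaries

We use Dudley's entropy bound, the Borell–TIS inequality and the Sudakov–Fernique inequality (Adler and Taylor, 2007, Chapters 1 and 2). The last is used in the following form. Suppose that two continuous Gaussian processes have the same mean function, and that each increment of the first has variance at most that of the second. Then the expected supremum of the first is at most that of the second.

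For $r>0$, the process $G(r\,\cdot)$ has the law of $r^{1/2}G$. Substituting $t=(a/u^2)^{1/3}s$ gives, for $a,u>0$,
$$\max_t\{a^{1/2}G(t)-u\,t'Ht/2\}\overset d=a^{2/3}u^{-1/3}M.\tag{S1}$$
The corresponding maximizer has the law of $(a/u^2)^{1/3}T$.

Put $S(R)=\sup_{\|t\|\le R}G(t)$. Then $S(R)$ has the law of $R^{1/2}S(1)$, and $S(1)$ is nonnegative with Gaussian tails. Let $\psi$ be continuous, with $\psi(0)=0$ and $\psi(t)\le a_0-a_1\|t\|^2$ for some $a_0\ge0$ and $a_1>0$. The probability that $G+\psi\ge0$ somewhere outside the ball of radius $R$ is at most
$$\sum_{j\ge0}P\{S(2^{j+1}R)\ge a_14^jR^2-a_0\}.$$
This decays faster than any power of $R$. Hence $G+\psi$ has a maximizer with moments of all orders. It is almost surely unique by Lemma 2.6 of Kim and Pollard (1990), because the increments of $G$ are nondegenerate.

The same decomposition gives
$$0\le\max(G+\psi)\le a_0+S(R)+\sum_{j\ge0}\{S(2^{j+1}R)-a_14^jR^2\}_+ .$$
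Using $(x-y)_+\le x^2/(4y)$ for $y>0$, we obtain
$$E\max(G+\psi)\le a_0+R^{1/2}ES(1)+\frac{E\{S(1)^2\}}{a_1R}.\tag{S2}$$

### S2. Proof of Theorem 1

Evaluate the process in (S1), with $a=1$, at the point $T$. This gives
$$u^{-1/3}EM\ge EM-\tfrac12(u-1)\operatorname{tr}(H\Sigma)\qquad(u>0).$$
The two sides agree at $u=1$, so their derivatives agree there. This proves (a).

If $L_{\tilde\mu}\le aL_\mu$, the Sudakov–Fernique inequality and (S1) give $EM(\tilde\mu)\le a^{2/3}EM(\mu)$. Part (b) now follows from (a).

For (c), change variables so that $H=I_p$. Let $\mu_\circ$ be the multiple of the uniform measure on the unit sphere for which $L_{\mu_\circ}(t)=\|t\|$, and let $G_\circ$ be its process. In the metric $\|s-t\|^{1/2}$, the unit ball is covered by $(1+2/x^2)^p$ balls of radius $x$. For $G_\circ$, Dudley's bound therefore gives $ES(1)\le Cp^{1/2}$, and the Borell–TIS inequality gives $E\{S(1)^2\}\le Cp$. Taking $R=p^{1/3}$ in (S2) yields
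$$E\max_t\{G_\circ(t)-\|t\|^2/2\}\le Cp^{2/3}.\tag{S3}$$
Together with (a) and (b), this proves (c). ∎

### S3. Proof of Theorem 2

The following lemma is the key step. It uses the white noise construction of Chentsov (1957). It also uses a translation argument known in physics as statistical tilt symmetry (Schulz et al., 1988). Pimentel (2014) uses related perturbation arguments in one dimension.

**Lemma S1.** *Let $\varphi(w,s)$ be bounded, measurable, continuous in $s\in\mathbb R$, and zero for $s$ outside a fixed bounded interval. Then, for every $x\in\mathbb R^p$,*
$$\left\{\int(x'w)\,E\varphi(w,w'T)\,\mu(dw)\right\}^2\le x'H\Sigma Hx\iint\varphi(w,s)^2\,ds\,\mu(dw).$$

*Proof.* Let $\mathbb W$ be Gaussian white noise with control measure $\mu(dw)\,ds$, and put
$$f_t(w,s)=I(0<s\le w't)-I(w't<s\le0).$$
The squared $L^2$ distance between $f_t$ and $f_u$ is $L_\mu(t-u)$. We may therefore take $G$ to be the continuous version of $\mathbb W(f_t)$.

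Let $Z=\mathbb W(\varphi)$ and
$$h(t)=E\{ZG(t)\}=\int\!\!\int_0^{w't}\varphi(w,s)\,ds\,\mu(dw).$$
The function $h$ is bounded. Its gradient $\nabla h(t)=\int w\,\varphi(w,w't)\,\mu(dw)$ is bounded and continuous.

For real $\theta$, put $\psi(t)=\theta h(t)-t'Ht/2$, and let $T_\theta$ maximize $G+\psi$. For each $z\in\mathbb R^p$, the process $G(\cdot-z)-G(-z)$ has the law of $G$, and $EG(-z)=0$. Consequently,
$$E\{G(T_\theta)+\psi(T_\theta+z)\}\le E\max_t\{G(t)+\psi(t+z)\}=E\{G(T_\theta)+\psi(T_\theta)\}.$$
All terms are integrable by Section S1. Thus $z\mapsto E\psi(T_\theta+z)$ is maximal at zero. Its gradient vanishes there, which means that
$$H\,ET_\theta=\theta\,E\nabla h(T_\theta).\tag{S4}$$
In particular, $ET=0$.

Put $\Lambda_\theta=\exp(\theta Z-\theta^2EZ^2/2)$. By the Cameron–Martin formula, the law of $G$ under $\Lambda_\theta\,dP$ is the law of $G+\theta h$. For $\theta\ne0$, (S4) therefore becomes
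$$H\,E\{T(\Lambda_\theta-1)/\theta\}=E\{\Lambda_\theta\nabla h(T)\}.$$
As $\theta\to0$, we have $(\Lambda_\theta-1)/\theta\to Z$ in $L^2$. Hence
$$E(HT\,Z)=E\nabla h(T).$$
Multiplying by $x'$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

*Proof of (a).* Let $K(s)=(1-s^2/5)_+$. This parabola is the extremal function of Hodges and Lehmann (1956), and $\int K^2=16\sqrt5/15$. For $\delta>0$, define
$$\sigma_w=(w'\Sigma w+\delta)^{1/2},\qquad \varphi(w,s)=\frac{x'w}{\sigma_w}K\!\left(\frac s{\sigma_w}\right),\qquad J=\int\frac{(x'w)^2}{\sigma_w}\,\mu(dw).$$
Since $K(s)\ge1-s^2/5$, we have $EK(w'T/\sigma_w)\ge4/5$. Lemma S1 gives
$$(4J/5)^2\le x'H\Sigma Hx\,(16\sqrt5/15)\,J.$$
For $x\ne0$ we have $J>0$, and hence $x'H\Sigma Hx\ge\kappa J>0$. Thus $\Sigma$ is positive definite. Letting $\delta\downarrow0$ proves (3.1) by monotone convergence.

*Proof of (b).* After a change of variables, it suffices to take $H=I_p$ and prove
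$$e'\Sigma e\le CL_\mu(e)^{2/3}\qquad\text{for }\|e\|=1.\tag{S5}$$
Write $t=se+y$ with $y\perp e$, and define
$$\Psi(u)=E\max_{s,y}\{G(se+y)-us^2/2-\|y\|^2/2\},\qquad \Psi_\perp=E\max_y\{G(y)-\|y\|^2/2\}.$$
Restricting to $s=0$ gives $\Psi(1)\ge\Psi_\perp$. Evaluating at $T$ gives $\Psi(1/2)\ge\Psi(1)+e'\Sigma e/4$.

The triangle inequality gives $L_\mu(se+y)\le|s|L_\mu(e)+L_\mu(y)$. We may therefore compare $G(se+y)$ with $L_\mu(e)^{1/2}\mathbb B(s)+G(y)$, where $\mathbb B$ is an independent two-sided Brownian motion. The Sudakov–Fernique inequality and (S1) yield
$$\Psi(1/2)\le\Psi_\perp+E\max_s\{L_\mu(e)^{1/2}\mathbb B(s)-s^2/4\}\le\Psi_\perp+CL_\mu(e)^{2/3}.$$
The three inequalities prove (S5). ∎

### S4. Proof of Theorem 3

*Proof of (a).* We use the following special case of Theorem 1.1 of Kim and Pollard (1990). Let $\{g_\beta\}$ be a uniformly bounded VC-subgraph class with $g_0=0$. Suppose that:

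1. zero uniquely maximizes $Eg_\beta$, the Hessian there is $-H$, and the maximizer of the sample mean of $g_\beta$ is consistent;
2. $E\sup_{\|\beta\|\le R}g_\beta^2=O(R)$ and $E|g_\beta-g_\gamma|=O(\|\beta-\gamma\|)$;
3. $\alpha E(g_{s/\alpha}-g_{t/\alpha})^2\to L_\mu(s-t)$ as $\alpha\to\infty$, for all $s$ and $t$.

Then $n^{1/3}$ times the maximizer converges in law to $T(\mu)$.

For the supervised criteria, take $g_\beta=\Gamma\{d_\beta(X)-d_0(X)\}$. For the SS criterion, group each labeled record with $m-1$ unlabeled records. This gives $n$ independent blocks, and we take
$$g_\beta=\sum_{j=1}^m\omega_j\{d_\beta(X_j)-d_0(X_j)\},$$
where $\omega_1=\Gamma_1-D(X_1)+D(X_1)/m$ and $\omega_j=D(X_j)/m$ for $j\ge2$.

These classes are bounded. On a finite sample, halfspaces produce polynomially many sign patterns, so the classes are VC-subgraph. In every case,
$$Eg_\beta=-\tfrac12E\min\{(\beta'W)^2,1/4\}.$$
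This function equals $-\|\beta\|^2/2$ near zero, because $EWW'=I_p$, and it is nonincreasing along rays. The uniform law of large numbers now gives condition 1. Condition 2 holds because $W$ is bounded and $U$ is independent of $W$ with a bounded density.

For condition 3, note that $d_{s/\alpha}$ and $d_{t/\alpha}$ differ on an interval of values of $U$ near zero, of length $|W'(s-t)|/\alpha$. Products of terms from distinct records have expectation $O(\alpha^{-2})$. The limit is therefore $E\{q(W)|W'(s-t)|\}$, where $q(w)$ is the sum of the second moments of the weights given $W=w$ and $U=0$.

In Trial I, at $U=0$, the unadjusted and adjusted scores are
$$(2A-1)\{(1-q_m)^{1/2}\zeta+q_m^{1/2}\eta\}\qquad\text{and}\qquad(2A-1)q_m^{1/2}\eta.$$
They give $q=1$ and $q=q_m$, respectively.

In Trial II, $\Gamma=D(X)+(2A-1)B_1\eta$ with $D(X)=U+(1-B_1)\zeta$. The supervised criterion has $q=1$, and the SS criterion has
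$$q=B_1+\frac{1-B_1}{m^2}+(m-1)\frac{1-B_1}{m^2}=q_m.$$
This proves (a).

*Proof of (b) and (c).* Write $T=T(q_mP_W)$, $v_m=v(q_m)$, $\tau_m=\operatorname{tr}\Sigma(q_mP_W)$ and $b=1/m+\varepsilon$. Note that $q_1\equiv1$. The subscript $-1$ removes the first coordinate of a vector.

Steps 1 and 2 use only the following three properties of the design:

- $W_{-1}$ is independent of $(B_1,W_1)$;
- $EWW'=I_p$;
- on the event $B_1=1$, which has probability $\varepsilon$, we have $|W_1|=\lambda$ for a constant $\lambda$ with $1/2\le\varepsilon\lambda^2\le1$.

In the present design, $\lambda^2=(1-\varepsilon)/\varepsilon$.

*Step 1: the trace.* Since $q_m\le1/m+B_1$,
$$L_{q_mP_W}(t)\le\frac1mE|W't|+\varepsilon\{\lambda|t_1|+E|W_{-1}'t_{-1}|\}\le b\|t\|+\varepsilon^{1/2}|t_1|.$$
Compare $G$ with $b^{1/2}G_\circ(t)+\varepsilon^{1/4}\mathbb B(t_1)$, where the two processes are independent, and give half of the quadratic drift to each. The Sudakov–Fernique inequality, (S1), (S3) and Theorem 1(a) give $\tau_m\le C(bp)^{2/3}+C\varepsilon^{1/3}$. Because $bp\ge k\ge1$,
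$$\tau_m\le C(bp)^{2/3}.\tag{S6}$$

*Step 2: a lower bound for the first coordinate.* Take $W$ independent of $T$, and put $Q=W_{-1}'T_{-1}$. Then $EQ^2\le\tau_m$, and
$$E(W'\Sigma W\mid B_1=1)=E\{(W_1T_1+Q)^2\mid B_1=1\}\le2v_m/\varepsilon+2\tau_m.$$
In the first diagonal entry of (3.1), keep only the part of the integral on which $B_1=1$. There $q_m=1$, so Jensen's inequality gives
$$v_m\ge\kappa\varepsilon\lambda^2E\{(W'\Sigma W)^{-1/2}\mid B_1=1\}\ge\frac\kappa2(2v_m/\varepsilon+2\tau_m)^{-1/2}.$$
Thus $v_m^3/\varepsilon+v_m^2\tau_m\ge\kappa^2/8$, and one of the two terms is at least $\kappa^2/16$. By (S6),
$$v_m\ge c\min\{\varepsilon,(bp)^{-1}\}^{1/3}\ge cp^{-1/3}\min\{k,p/k,m\}^{1/3}.\tag{S7}$$

*Step 3: the estimator without variance reduction.* When $m=1$, the law of $T$ is invariant under permutations of its first $p-1$ coordinates. Hence $(p-1)v_1\le\tau_1$. Combining this with (S6) and (S7) for $m=1$ gives
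$$cp^{-1/3}\le v_1\le Cp^{-1/3},\qquad \tau_1\ge cp^{2/3}.\tag{S8}$$

*Step 4: an upper bound for every variance reduction.* If $0<q\le1$, then $E\{q(W)|W_1|\}\le E|W_1|\le2\varepsilon^{1/2}$. By (S5),
$$v(q)\le C\varepsilon^{1/3}=Ck^{1/3}p^{-1/3}.\tag{S9}$$

Part (b) follows from (S7)–(S9). Part (c) follows from (S6) and (S8).

*Proof of (d).* Let $K$ be continuous, with $0\le K\le1$, equal to one on $[-2,2]$ and zero outside $[-3,3]$. For $r>0$, apply Lemma S1 with $x=(1,0,\ldots,0)'$ and $\varphi(w,s)=I(w_1=\lambda)K(s/r)$. This gives
$$\{\varepsilon\lambda\,P(|\lambda T_1+Q|\le2r)\}^2\le6r\varepsilon v_m.$$
By Markov's inequality for $Q^2$, it follows that
$$P(\lambda|T_1|\le r)\le(12rv_m)^{1/2}+\tau_m/r^2.$$
For $T^*=T(P_W)$, Markov's inequality gives $P(\lambda|T_1^*|\ge r)\le v_1/(\varepsilon r^2)$.

If $|\tilde\beta_1|\le|\hat\beta_1|$, then either $n^{1/3}\lambda|\tilde\beta_1|\le r$ or $n^{1/3}\lambda|\hat\beta_1|\ge r$. By (a) and the portmanteau theorem, the limit superior in (d) is at most the sum of the two preceding bounds.

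Set $r=u\varepsilon^{-1/3}$. By (S6), (S8) and (S9), that sum is at most
$$Cu^{1/2}+Cu^{-2}\{(bk)^{2/3}+k^{-1/3}\}.$$
Choose $u=\{(bk)^{2/3}+k^{-1/3}\}^{2/5}$, and note that $bk=k/m+k^2/p$. This proves (d). ∎

### S5. Proof of Theorem 4

*Proof of (a).* Write $\Sigma=\Sigma(\mu)$ and $\sigma_w=(w'\Sigma w)^{1/2}$, and put $\Omega=\int_{w\ne0}ww'\sigma_w^{-1}\mu(dw)$. Theorem 2(a) says that $\Omega\preceq\Sigma/\kappa$. Therefore
$$\int\sigma_w\,\mu(dw)=\operatorname{tr}(\Sigma\Omega)\le\operatorname{tr}(\Sigma^2)/\kappa.$$
By the Cauchy–Schwarz inequality,
$$L_{\tilde\mu}(e)^2\le L_\mu(e)^2\le e'\Omega e\int\sigma_w\,\mu(dw)\le\kappa^{-2}\,e'\Sigma e\,\operatorname{tr}(\Sigma^2).$$
Applying (S5) to $\tilde\mu$ proves the first claim. The second follows from $\operatorname{tr}(\Sigma^2)\le p\|\Sigma\|^2$.

*Proof of (b).* Take $\mu=\mu_\circ$ and $\tilde\mu=(\mu_\circ+\delta_{e_1})/2$, where $\delta_{e_1}$ is the unit mass at $e_1=(1,0,\ldots,0)'$. Then
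$$L_{\tilde\mu}(t)=(\|t\|+|t_1|)/2\le L_\mu(t).$$
Rotation invariance and Theorem 1(c) give $\|\Sigma(\mu)\|\le Cp^{-1/3}$. Keeping only the atom in (3.1) gives $\{e_1'\Sigma(\tilde\mu)e_1\}^{3/2}\ge\kappa/2$. This proves (b).

*Proof of (c).* For $p\le3$, take $\tilde\mu=\mu$. For $p\ge4$, put $k=p^{1/2}$, $m=\lceil k\rceil$ and $\varepsilon=k/p$. Let $W_j=\varepsilon^{-1/2}\xi_jB_j$ for $j=1,\ldots,p$, where the $B_j$ are Bernoulli$(\varepsilon)$, the $\xi_j$ are uniform signs, and all are independent. Take $\mu=P_W$ and $\tilde\mu=q_mP_W$.

The measure $\mu$ is invariant under permutations and sign changes of the coordinates, so $\Sigma(\mu)$ is a multiple of the identity. Since $L_\mu(t)\le\|t\|$, Theorem 1(c) gives $\|\Sigma(\mu)\|\le Cp^{-1/3}$.

This design has the three properties used in Steps 1 and 2 of Section S4, with $\lambda=\varepsilon^{-1/2}$. Hence (S7) applies and gives $\|\Sigma(\tilde\mu)\|\ge cp^{-1/6}$. This proves (c). ∎

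## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science*, 382:669–674.

Cattaneo, M. D., Jansson, M., and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica*, 88:2203–2219.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *The Annals of Statistics*, 46:1541–1572.

Chentsov, N. N. (1957). Lévy Brownian motion for several parameters and generalized white noise. *Theory of Probability and Its Applications*, 2:265–266.

Crippa, F. (2024). Regret analysis in threshold policy design. *arXiv preprint arXiv:2404.11767*.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability*, 16:2234–2258.

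Gunn, K., Lu, W., and Song, R. (2024). Adaptive semi-supervised inference for optimal treatment decisions with electronic medical record data. In *Statistics in Precision Health*, pages 229–246. Springer.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *The Annals of Mathematical Statistics*, 27:324–335.

Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift. *Electronic Communications in Probability*, 18(15):1–8.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18:191–219.

Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86:591–616.

Li, X., Peng, M., and Zhou, Y. (2025). Doubly robust estimation of optimal individual treatment regime in a semi-supervised framework. *Statistica Sinica*, preprint SS-2025-0168. doi:10.5705/ss.202025.0168.

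Meng, X.-L. and Xie, X. (2014). I got more data, my model is more refined, but my estimator is getting worse! Am I just dumb? *Econometric Reviews*, 33:218–250.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *The Annals of Statistics*, 49:3324–3357.

Peng, M., Zhou, Y., and Lu, W. (2026). Semi-supervised concordance learning for optimal individual treatment regimes. *arXiv preprint arXiv:2608.13945*.

Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability*, 51:152–161.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Schulz, U., Villain, J., Brézin, E., and Orland, H. (1988). Thermal fluctuations in some random field models. *Journal of Statistical Physics*, 51:1–27.

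Wang, L., Zhou, Y., Song, R., and Sherwood, B. (2018). Quantile-optimal treatment regimes. *Journal of the American Statistical Association*, 113:1243–1254.

Zhang, B., Tsiatis, A. A., Laber, E. B., and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. *Biometrics*, 68:1010–1018.
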